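# Continuous Landscape Connectivity of Over-parameterized Neural Networks: the Sharp Barrier $N^{-2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Two trained over-parameterized networks can usually be joined by a path of low loss, and existing theory certifies such paths one pair at a time. We ask whether all pairs can be joined at once, by paths that depend continuously on their endpoints. For networks of width $N$ with mean-field scaling and bounded weights, we show that the worst-case increase in loss has order exactly $N^{-2/3}$, at every depth. More specifically, we construct a continuous rule that achieves this barrier with 7 line segments. The bound is dimension-free, and it covers every outcome of stochastic gradient descent (SGD) within a given training time. Conversely, we exhibit a smooth learning problem on which every continuous rule pays order $N^{-2/3}$, although each single pair can be joined at cost $O(1/N)$. The obstruction is of Borsuk–Ulam type. For two-layer networks, we also determine the sharp exponent when only the $p$-th moment of the output weights is bounded.

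## 1. Introduction

The loss of a neural network is not convex, and the segment between two solutions found by SGD typically crosses a region of high loss. Nevertheless, numerical searches find polygonal paths along which the loss is almost constant (Garipov et al., 2018; Draxler et al., 2018). Kuditipudi et al. (2019) explained this through dropout stability: if half of the neurons can be removed, they can be used to build the second network while the first keeps running. Shevchenko & Mondelli (2020) proved that SGD in the mean-field regime yields dropout stable networks, and they obtained a barrier of order $\sqrt{\log N/N}$ for small step sizes.

In the construction of Shevchenko & Mondelli, the dropout pattern is fixed before training. As a result, the corners of the path are linear functions of its endpoints, and nearby pairs receive nearby paths. In exchange, the guarantee holds only with high probability: if the two halves of a network compute different functions, the loss along the path can rise by a constant. One can instead choose the pattern after looking at the network. This handles every pair of two-layer networks with bounded weights at cost $O(1/N)$, but the path now jumps as the endpoints move.

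In this work, we ask what it costs to have both properties: *how small can the barrier be for a rule that connects every pair and is continuous in the endpoints?* With one endpoint fixed, such a rule shrinks a whole sublevel set to a point. Hence, its barrier bounds the depth of loops and of holes of every dimension, besides the gaps between components. The question also concerns algorithms. For a smooth activation, a fixed number of gradient steps on the corners of a path, started from the straight segment, defines a continuous rule. Our contributions are the following.

**Two-layer networks.** We consider networks $\frac1N\sum_i a_i\sigma(x,w_i)$ with bounded $a_i$. First, *we give a continuous rule whose barrier is $O(N^{-2/3})$, independently of the dimension*. It applies simultaneously to all SGD iterates up to time $T$, with a constant that is quadratic in $T$. Then, *we show that the exponent $2/3$ cannot be improved*, whatever the shape of the paths and the size of the weights along them. Thus, continuity costs a factor of at least order $N^{1/3}$ compared with connecting a single pair. If only the $p$-th moment of the $a_i$ is bounded, the sharp exponent is $\min\{1-\frac1p,\frac{2p-2}{3p-2}\}$.

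**Multilayer networks.** For the multilayer model of Shevchenko & Mondelli, *the sharp barrier is again of order $N^{-2/3}$, and 7 segments suffice at every depth*. The upper bound does not depend on the input dimension.

**Organization of the paper.** Section 2 reviews related work. Sections 3 and 4 present the results for two-layer and multilayer networks, and Section 5 discusses open questions. The proofs are in the appendices.

**Notation.** We write $[N]=\{1,\dots,N\}$. We denote by $\|\cdot\|_2$ and $\|\cdot\|_\infty$ the Euclidean and maximum norms, by $e_l$ the standard basis vectors, and by $\odot$ the entrywise product. The letters $C,c$ denote positive absolute constants that may change from line to line. A map into a set is *null-homotopic* if it can be continuously deformed to a constant map within that set.

## 2. Related Work

Sublevel sets are exactly connected when the width is large compared with the number of samples or with an intrinsic dimension (Nguyen, 2019; Venturi et al., 2019). For two-layer ReLU networks, Freeman & Bruna (2017) bound the barrier between two arbitrary points by freeing some neurons and installing a small near-optimal network on them. Baturin (2026) extends this scheme to Lipschitz losses and balances its two errors, obtaining a barrier $O(N^{-1/(d+1)})$ near the optimum in input dimension $d$. Our upper bound follows the same scheme, combined with Maurey's sampling argument (Pisier, 1981; Barron, 1993).

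The dropout approach was refined by Nguyen et al. (2021), and its mean-field analysis was extended to momentum by Wu et al. (2022). Ferbach et al. (2024) prove linear connectivity after a permutation that depends on the pair. These works bound the barrier of one pair at a time.

Structures beyond single paths have been explored numerically by Fort & Jastrzebski (2019), Barannikov et al. (2019) and Benton et al. (2021). Lin et al. (2024) connect finitely many minima to a common center in teacher-student and linear models, and Bucarelli et al. (2024) bound Betti numbers of loss surfaces. To our knowledge, the optimal barrier of a continuous rule has not been studied.

The requirement of continuity in the endpoints comes from motion planning, where a continuous planner exists exactly when the space is contractible (Farber, 2003). Continuity is also known to affect approximation rates (DeVore et al., 1989; Yarotsky, 2018). There, the parameters must depend continuously on a varying target function. Here the target is fixed, and the rule is given the parameters of both endpoints.

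Our lower bound uses the parity argument from the geometric proof of the Borsuk–Ulam theorem (Matoušek, 2003, Section 2.2; see also Ramos, 1996). We apply it to rank-one modifications of an isometry, which are a classical tool for Stiefel manifolds (James, 1976).

## 3. Continuous Connectivity for Two-Layer Networks

### 3.1 Setup

A two-layer network with parameters $\theta=(a_i,w_i)_{i\in[N]}$, where $a_i\in\mathbb R$ and $w_i\in\mathbb R^D$, has output and population risk

$$
\hat y_N(x,\theta)=\frac1N\sum_{i=1}^N a_i\,\sigma(x,w_i),\qquad L_N(\theta)=\mathbb E\big\{(y-\hat y_N(x,\theta))^2\big\}.
$$

The expectation is over $(x,y)\sim\mathbb P$, with $x\in\mathbb R^d$. SGD with step sizes $s_k\ge0$ is the iteration

$$
\theta_i^{k+1}=\theta_i^k-s_kN\,\nabla_{\theta_i}\big(y_k-\hat y_N(x_k,\theta^k)\big)^2. \tag{3.1}
$$

For $p\in[1,\infty)$, let $\mathcal B_p(R)$ be the set of parameters with $\frac1N\sum_i|a_i|^p\le R^p$. Let $\mathcal B_\infty(R)$ be the set of those with $\max_i|a_i|\le R$. The $w_i$ are unrestricted.

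**Definition 3.1 (Continuous connectivity).** A set $\mathcal S$ of parameters is *continuously $\varepsilon$-connected* if there is a continuous map $\pi:\mathcal S\times\mathcal S\times[0,1]\to\mathbb R^{N(D+1)}$ such that, for all $\theta,\theta'\in\mathcal S$, we have $\pi(\theta,\theta',0)=\theta$, $\pi(\theta,\theta',1)=\theta'$, and

$$
L_N(\pi(\theta,\theta',t))\le\max\big(L_N(\theta),L_N(\theta')\big)+\varepsilon\qquad\text{for all }t\in[0,1].
$$

We call $\pi$ a *continuous rule* with barrier $\varepsilon$. Its paths may leave $\mathcal S$.

### 3.2 Results for Bounded Weights

We use a normalized form of the assumptions of Shevchenko & Mondelli on the data and the activation:

**(A1)** $|y|\le1$.

**(A2)** $\sigma$ is continuous and $|\sigma|\le1$.

**(A3)** $\sigma$ is differentiable, and its gradient is bounded by $1$ and $1$-Lipschitz.

The following results are proved in Appendix A.

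**Theorem 1 (Two-layer).**

**(A)** *Assume (A1)–(A2), and let $R\ge1$. Then $\mathcal B_\infty(R)$ is continuously $\varepsilon$-connected with*
$$\varepsilon=C R^2N^{-2/3}.$$
*Each path of the rule consists of at most 7 line segments.*

**(B)** *For every $N\ge216$, there are $\mathbb P$ and $\sigma$ satisfying (A1)–(A3), with $D\le12N^{2/3}$, for which $\mathcal B_\infty(1)$ is not continuously $cN^{-2/3}$-connected.*

**Corollary 3.2 (SGD solutions).** *Assume (A1)–(A3), and let $T\ge1$. Let $\mathcal S_T$ contain all iterates of (3.1), over all initializations in $\mathcal B_\infty(1)$, all data with $|y_k|\le1$, and all step sizes $s_k\le1/2$ with sum at most $T$. Then $\mathcal S_T$ is continuously $CT^2N^{-2/3}$-connected.*

For comparison, Theorem 1 of Shevchenko & Mondelli gives a barrier of order $e^{KT^3}\big(\sqrt{\log N/N}+\sqrt{\alpha(D+\log N)}\big)$, with high probability, for step size $\alpha$.

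Without continuity, a standard argument connects any two points of $\mathcal B_1(R)$ with barrier $R^2/\lfloor N/3\rfloor$. Indeed, sampling as in Lemma A.1 reduces each endpoint to $\lfloor N/3\rfloor$ active neurons at this cost. At least $\lfloor N/3\rfloor$ positions are then unused by both subnetworks, and they can carry a copy of the second one while the other neurons are moved. Result (B) shows that these choices cannot be made consistently over all pairs, by this or any other method.

The exponent in result (A) comes from a simple balance. Switching off the first $n$ neurons moves the output by at most $Rn/N$. Near the optimum, this costs about $(n/N)^2$. A reference network installed on those neurons has excess loss about $1/n$, and the two terms agree at $n=N^{2/3}$. Away from the optimum, switching off neurons has a first-order cost, but a smaller reference network suffices. The rule therefore lets $n$ vary continuously with the loss of the endpoints.

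Result (B) is the main part of the paper. In the example, the neurons are bilinear $\tanh$ units, and their weights contain an $N\times m$ matrix $F$, with $m\asymp N^{2/3}$. The loss is large whenever $F$ annihilates a unit vector with entries of size $O(m^{-1/2})$. We construct a family of matrices with orthonormal columns that cannot be contracted without creating such a vector. We then realize this family by networks with small loss and bounded output weights.

Training does not remove the obstruction: it persists when the family is evolved by gradient flow for any length of time (Remark A.7). However, (B) is a worst-case statement. The example depends on $N$, it has $d\asymp N^{4/3}$ and labels of size $N^{-1/3}$, and its initializations need not be typical.

### 3.3 Extension to Unbounded Weights

The same two arguments give the sharp barrier on $\mathcal B_p(1)$ for every $p\in[1,\infty]$. It has order $N^{-\kappa(p)}$, where

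$$
\kappa(p)=1-\frac1p\quad\text{for }1\le p\le2,\qquad\qquad \kappa(p)=\frac{2p-2}{3p-2}\quad\text{for }p\ge2. \tag{3.2}
$$

Under the second-moment bound associated with weight decay, the barrier is $N^{-1/2}$. Under a first-moment bound it does not vanish. In contrast, a single pair costs $O(1/N)$ for every $p$. Appendix B gives the formal statement and its proof.

## 4. Continuous Connectivity for Multilayer Networks

### 4.1 Setup

We use the model of Shevchenko & Mondelli, with $L\ge1$ hidden layers of $N$ neurons each:

$$
z_i^{(1)}=\sigma^{(0)}\big(x,\theta_i^{(0)}\big),\qquad z_j^{(\ell+1)}=\frac1N\sum_{i=1}^N a_{ij}^{(\ell)}\odot\sigma^{(\ell)}\big(z_i^{(\ell)},w_{ij}^{(\ell)}\big),\quad \ell\in[L]. \tag{4.1}
$$

The activations may be vector-valued. Layer $L+1$ has a single unit, which is the output $\hat y_N(x,\theta)$, and $L_N(\theta)=\mathbb E\|y-\hat y_N(x,\theta)\|_2^2$. Let $\mathcal B(R)$ be the set of parameters with $\|a_{ij}^{(\ell)}\|_2\le R$ for all $i,j,\ell$. Definition 3.1 carries over to this parameter space.

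### 4.2 Results

Our assumptions are:

**(B1)** $\|y\|_2\le1$.

**(B2)** Each $\sigma^{(\ell)}$ is bounded by $K_0$, and its derivative is bounded by $K_0$ and $K_0$-Lipschitz.

The following result is proved in Appendix C.

**Theorem 2 (Multilayer).**

**(A)** *Assume (B1)–(B2). Then $\mathcal B(R)$ is continuously $KN^{-2/3}$-connected, where $K$ depends only on $R$, $L$ and $K_0$. Each path of the rule consists of at most 7 line segments.*

**(B)** *For every $L\ge1$ and $N\ge216$, there are a distribution and activations satisfying (B1)–(B2), with $K_0$ an absolute constant, for which $\mathcal B(1)$ is not continuously $cN^{-2/3}$-connected.*

Lemma C.1 of Shevchenko & Mondelli shows that their multilayer SGD, whose first and last layers are frozen, stays in $\mathcal B(R)$ up to time $T$. Here $R$ depends only on $T$, $L$ and the constants of their assumptions. Hence, result (A) connects all its outcomes by one rule. Their own bound for a single pair has order $\sqrt{(d+\log N)/N}$ for small step sizes.

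Result (B) holds at every depth because the obstruction lies in the first layer. At some point of any contraction, that layer discards information about the label, and later layers cannot recover it.

## 5. Discussion and Future Directions

A pair of wide two-layer networks with bounded weights can be connected at cost $O(1/N)$, while the set of all such networks can have holes of depth $N^{-2/3}$, and no deeper ones. Pairwise barriers therefore do not determine how close the landscape is to being contractible.

Three questions remain open.

- Our lower bound uses bilinear neurons. We do not know whether it holds for ridge activations $\sigma(\langle x,w\rangle)$.
- For $6\le D\le N^{2/3}$, our construction gives a lower bound of order $(D/N)^2$, which exceeds $1/N$ once $D\gg\sqrt N$. We have not determined the sharp joint dependence on $N$ and $D$.
- The paths in Theorem 1(A) stay in $\mathcal B_1(2R)$, but some of their output weights are large. The optimal barrier may be higher if the paths must stay in $\mathcal B_\infty(2R)$.

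## References

Barannikov, S., Korotin, A., Oganesyan, D., Emtsev, D., and Burnaev, E. Barcodes as summary of loss function topology. arXiv:1912.00043, 2019.

Barron, A. R. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

Baturin, S. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.

Benton, G., Maddox, W., Lotfi, S., and Wilson, A. G. Loss surface simplexes for mode connecting volumes and fast ensembling. *ICML*, 2021.

Borsuk, K. *Theory of Retracts*. PWN, 1967.

Bucarelli, M. S., D'Inverno, G. A., Bianchini, M., Scarselli, F., and Silvestri, F. A topological description of loss surfaces based on Betti numbers. arXiv:2401.03824, 2024.

DeVore, R., Howard, R., and Micchelli, C. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

Draxler, F., Veschgini, K., Salmhofer, M., and Hamprecht, F. Essentially no barriers in neural network energy landscape. *ICML*, 2018.

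Farber, M. Topological complexity of motion planning. *Discrete Comput. Geom.*, 29, 2003.

Ferbach, D., Goujaud, B., Gidel, G., and Dieuleveut, A. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024.

Fort, S. and Jastrzebski, S. Large scale structure of neural network loss landscapes. *NeurIPS*, 2019.

Freeman, C. D. and Bruna, J. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.

Garipov, T., Izmailov, P., Podoprikhin, D., Vetrov, D., and Wilson, A. G. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.

Hirsch, M. W. *Differential Topology*. Springer, 1976.

James, I. M. *The Topology of Stiefel Manifolds*. Cambridge University Press, 1976.

Kuditipudi, R., Wang, X., Lee, H., Zhang, Y., Li, Z., Hu, W., Arora, S., and Ge, R. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

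Lin, Z., Li, P., and Wu, L. Exploring neural network landscapes: star-shaped and geodesic connectivity. arXiv:2404.06391, 2024.

Matoušek, J. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

Nguyen, Q. On connected sublevel sets in deep learning. *ICML*, 2019.

Nguyen, Q., Bréchet, P., and Mondelli, M. When are solutions connected in deep networks? *NeurIPS*, 2021.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Ramos, E. A. Equipartition of mass distributions by hyperplanes. *Discrete Comput. Geom.*, 15, 1996.

Shevchenko, A. and Mondelli, M. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. *ICML*, 2020.

Venturi, L., Bandeira, A. S., and Bruna, J. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 20, 2019.

Wu, D., Kungurtsev, V., and Mondelli, M. Mean-field analysis for heavy ball methods: dropout-stability, connectivity, and global convergence. arXiv:2210.06819, 2022.

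Yarotsky, D. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

---

# Appendix

## A. Proof of Theorem 1

### A.1 Part (A)

Set $\ell^*=\inf\{L_N(\theta):\theta\in\mathcal B_1(2R)\}$. We use throughout that $L_N$ is convex in the output weights.

**Lemma A.1 (Reference networks).** *Let $N\ge4$. There are $w^*=(w_i^*)_{i\in[N]}$ and a continuous map $b:[4,N]\to\mathbb R^N$ such that $b_i(\nu)=0$ for $i>\nu$, and*
$$L_N(b(\nu),w^*)\le\ell^*+40R^2/\nu.$$

*Proof.* Fix $n\ge1$, and take $\theta\in\mathcal B_1(2R)$ with $L_N(\theta)\le\ell^*+R^2/n$. We may assume $a\ne0$. Draw an index $i$ with probability proportional to $|a_i|$. The random function
$$\Big(\frac1N\sum_j|a_j|\Big)\operatorname{sign}(a_i)\,\sigma(\cdot,w_i)$$
has mean $\hat y_N(\cdot,\theta)$ and is bounded by $2R$. The average of $n$ independent copies has expected loss at most $L_N(\theta)+4R^2/n$. Thus, some network with $n$ neurons has loss at most $\ell^*+5R^2/n$.

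For $j\ge0$, let $G_j=\{2^j,\dots,2^{j+1}-1\}$. Whenever $G_j\subseteq[N]$, place such a network with $n=2^j$ on the neurons of $G_j$. This defines $w_i^*$ for $i\in G_j$, and a vector $b^{(j)}$ of output weights supported on $G_j$. Choose the remaining $w_i^*$ arbitrarily.

For $\nu\in[2^{j+2},2^{j+3}]$ with $\nu\le N$, we have $G_j\cup G_{j+1}\subseteq[1,\nu]$. On this interval, let $b(\nu)$ interpolate linearly from $b^{(j)}$ to $b^{(j+1)}$. By convexity, the loss is at most $\ell^*+5R^2/2^j\le\ell^*+40R^2/\nu$. ∎

**Lemma A.2 (Switching off a few neurons).** *Let $\theta\in\mathcal B_1(R)$ satisfy $L_N(\theta)\le\ell^*+R^2\Delta$, where $0<\Delta\le4$. Let $\chi\in[0,1]^N$ and $\delta>0$ satisfy $\frac1N\sum_i\chi_i|a_i|\le R\delta$. Then replacing each $a_i$ by $(1-\chi_i)a_i$ increases the loss by at most $R^2(3\delta\sqrt\Delta+\delta^2)$.*

*Proof.* Let $\hat y=\hat y_N(\cdot,\theta)$ and $h=\frac1N\sum_i\chi_ia_i\sigma(\cdot,w_i)$, so that $|h|\le R\delta$. Put $\beta=\sqrt\Delta/2\le1$. The function $\hat y+\beta h/\delta$ is the output of a network in $\mathcal B_1(2R)$. Hence
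$$\ell^*\le L_N(\theta)-\frac{2\beta}{\delta}\,\mathbb E\{(y-\hat y)h\}+\beta^2R^2,$$
which gives
$$2\,\mathbb E\{(y-\hat y)h\}\le R^2\delta\,(\Delta/\beta+\beta)\le3R^2\delta\sqrt\Delta.$$
The loss of $\hat y-h$ equals $L_N(\theta)+2\,\mathbb E\{(y-\hat y)h\}+\mathbb Eh^2$, and the claim follows. ∎

*Proof of Theorem 1, part (A).* If $N<40^3$, move $a$ to $0$, then $w$ to $w'$, and then the output weights to $a'$. This rule has barrier at most $1$, which suffices.

Assume now that $N\ge40^3$. Given $\theta,\theta'\in\mathcal B_\infty(R)$, let $\bar L=\max(L_N(\theta),L_N(\theta'))$, so that $\ell^*\le\bar L\le4R^2$. Define

$$
\Delta=\max\Big\{N^{-2/3},\frac{\bar L-\ell^*}{R^2}\Big\},\qquad \nu=\frac{40}{\Delta},\qquad \chi_i=\min\{1,(\nu+2-i)_+\}. \tag{A.1}
$$

Then $\Delta\le4$ and $10\le\nu\le N$. With $\tilde w_i=(1-\chi_{i+1})w_i+\chi_{i+1}w_i^*$, set

$$
\theta_1=\big((1-\chi_i)a_i,\,w_i\big)_i,\qquad \theta_2=\big((1-\chi_i)a_i,\,\tilde w_i\big)_i,\qquad \theta_3=\big(b_i(\nu),\,\tilde w_i\big)_i.
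$$

Define $\theta_1',\theta_2',\theta_3'$ from $\theta'$ in the same way, with the same $\nu$. The rule follows the polygonal path through
$$\theta,\ \theta_1,\ \theta_2,\ \theta_3,\ \theta_3',\ \theta_2',\ \theta_1',\ \theta',$$
spending time $1/7$ on each segment. All corners are continuous in $(\theta,\theta')$.

*From $\theta$ to $\theta_1$.* At most $2\nu$ of the $\chi_i$ are nonzero, so Lemma A.2 applies with $\delta=2\nu/N=80/(N\Delta)$. Since $\Delta\ge N^{-2/3}$, we have $3\delta\sqrt\Delta+\delta^2\le CN^{-2/3}$. By convexity, the loss on this segment is at most $\bar L+CR^2N^{-2/3}$.

*From $\theta_1$ to $\theta_2$.* If $w_i$ moves, then $\chi_{i+1}>0$, and hence $\chi_i=1$. So only neurons with zero output weight move, and the loss is constant.

*From $\theta_2$ to $\theta_3$.* For $i\le\nu$, we have $\tilde w_i=w_i^*$. By Lemma A.1,
$$L_N(\theta_3)\le\ell^*+R^2\Delta\le\bar L+R^2N^{-2/3}.$$
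Convexity then bounds the loss on the segment.

*From $\theta_3$ to $\theta_3'$.* Only the $w_i$ with $i>\nu$ move, and these neurons have zero output weight.

The last three segments are handled in the same way as the first three. ∎

### A.2 Part (B)

We first construct a family of matrices that cannot be contracted. We then turn it into a family of networks.

Let $r\ge1$ be an integer with $m:=3r\le N$. Partition $[N]$ into blocks $I_1,\dots,I_m$ with sizes $n_l\in[N/(2m),2N/m]$. Define $W\in\mathbb R^{N\times m}$ by $W_{il}=n_l^{-1/2}$ for $i\in I_l$, and $W_{il}=0$ otherwise. Then $W^{\sf T}W=I$, and $\ker W^{\sf T}$ consists of the vectors that sum to zero on each block. Let

$$
\begin{aligned}
\mathcal U&=\{u\in\mathbb R^m:\ \|u\|_2=1,\ \|u\|_\infty\le r^{-1/2}\},\\
\mathcal F&=\{F\in\mathbb R^{N\times m}:\ Fu\ne0\text{ for all }u\in\mathcal U\},\\
\mathbb B&=\{(\tau,\rho)\in\mathbb R\times\ker W^{\sf T}:\ \tau^2+\|\rho\|_2^2\le1\}.
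\end{aligned}
$$

The set $\mathcal F$ is open, since $\mathcal U$ is compact. For a unit vector $v\in\mathbb R^m$ and $(\tau,\rho)\in\mathbb B$, define
$$F(v,\tau,\rho)=W+\big((\tau-1)Wv+\rho\big)v^{\sf T}.$$
For every $u\in\mathbb R^m$,

$$
F(v,\tau,\rho)\,u=W\big(u-\langle u,v\rangle v\big)+\langle u,v\rangle\,\tau Wv+\langle u,v\rangle\,\rho, \tag{A.2}
$$

and the three terms are orthogonal. In particular, $F^{\sf T}F=I$ when $(\tau,\rho)\in\partial\mathbb B$.

Let $\mathcal Y$ be the quotient of $\mathcal U\times\mathbb B$ by $(v,\tau,\rho)\sim(-v,\tau,-\rho)$. The map $F$ is well defined on $\mathcal Y$. Our family is indexed by the closed subset

$$
\mathcal X=\big\{(v,\tau,\rho)\in\mathcal Y:\ \tau^2+\|\rho\|_2^2=1,\ \|\rho\|_\infty\le r^{-1/2}\big\}.
$$

**Lemma A.3 (Topological obstruction).** *The map $F:\mathcal X\to\mathcal F$ is not null-homotopic.*

We use two standard facts.

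*(F1) Homotopy extension* (Borsuk, 1967). A null-homotopic map from a closed subset of a compact metric space into an open subset of a Euclidean space extends continuously to the whole metric space, with values in that open set.

*(F2) Parity of zeros.* Let a finite group act freely and smoothly on a compact smooth $n$-manifold $\mathcal M$ with boundary, and linearly on $\mathbb R^n$. Consider a homotopy of continuous equivariant maps $\mathcal M\to\mathbb R^n$, none of which vanishes anywhere on $\partial\mathcal M$. Suppose that the zeros of the initial map form one orbit, near which the map is smooth with invertible differential. Then the final map has a zero.

Fact (F2) is the invariance of the mod 2 intersection number (Hirsch, 1976, Chapter 5), applied to sections of the associated vector bundle over the quotient of $\mathcal M$. If the final map had no zero, a generic smooth approximation of the homotopy would vanish on a compact 1-manifold with exactly one boundary point, which is impossible.

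*Proof of Lemma A.3.* Choose generic subspaces $E_1,E_2\subseteq\mathbb R^m$ of dimension $2r+1$, with unit spheres $S_1,S_2$. By genericity, $E_0=E_1\cap E_2$ has dimension $r+2$, and every vector of $S_1\cup S_2$ has at least $r$ nonzero entries.

For a unit vector $u$ and $\lambda\ge1$, obtain $\iota_\lambda(u)$ by clipping the entries of $\lambda u$ to $[-1,1]$ and normalizing to unit length. This map is odd, it is continuous in $(\lambda,u)$, and $\iota_1$ is the identity. By compactness, there is $\lambda_*$ such that, for every $u\in S_1\cup S_2$, at least $r$ entries of $\lambda_*u$ have modulus at least $1$. Thus, $\iota_{\lambda_*}$ maps $S_1\cup S_2$ into $\mathcal U$.

We need three more maps:

- a linear map $J:\mathbb R^m\to\mathbb R^{r+1}$ that sends $E_0$ onto $\mathbb R^{r+1}$;
- a Vandermonde matrix $V\in\mathbb R^{(r+1)\times N}$ with distinct nodes, so that any $r+1$ of its columns are independent;
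- the soft threshold $\operatorname{soft}(\rho)_i=\operatorname{sign}(\rho_i)\,(|\rho_i|-r^{-1/2})_+$.

If $\|\rho\|_2\le1$, then $\operatorname{soft}(\rho)$ has fewer than $r$ nonzero entries. Therefore,

$$
\|\rho\|_2\le1\ \text{ and }\ \|\rho\|_\infty>r^{-1/2}\quad\Longrightarrow\quad V\operatorname{soft}(\rho)\ne0. \tag{A.3}
$$

The manifold $\mathcal M=S_1\times S_2\times\mathbb B$ has dimension $4r+(N-m+1)=N+r+1$. Define $\Phi_\lambda:\mathcal M\to\mathbb R^N\times\mathbb R^{r+1}$ by

$$
\Phi_\lambda(u,v,\tau,\rho)=\Big(F(\iota_\lambda(v),\tau,\rho)\,\iota_\lambda(u),\ \ (1-\tau^2-\|\rho\|_2^2)\,Jv+V\operatorname{soft}(\rho)\Big).
$$

The involutions $u\mapsto-u$ and $(v,\rho)\mapsto(-v,-\rho)$ generate a free action of $\mathbb Z_2^2$ on $\mathcal M$. The first negates only the first component of $\Phi_\lambda$, and the second negates only the second. Hence $\Phi_\lambda$ is equivariant. On $\partial\mathcal M$, its first component is a unit vector.

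*The zeros of $\Phi_1$.* By (A.2), the first component vanishes exactly when $u=\pm v$, $\tau=0$ and $\rho=0$. In that case $v\in E_0$, and the second component equals $Jv$. The space $E_0\cap\ker J$ is a line, spanned by a unit vector $v_0$. So the zeros form the single orbit of $(v_0,v_0,0,0)$.

Near this point $\Phi_1$ is smooth, with differential
$$(\dot u,\dot v,\dot\tau,\dot\rho)\mapsto\big(W(\dot u-\dot v)+\dot\tau\,Wv_0+\dot\rho,\ J\dot v\big),$$
where $\dot u\in E_1\cap v_0^\perp$ and $\dot v\in E_2\cap v_0^\perp$. A vector in the kernel has $\dot\tau=0$, $\dot\rho=0$, and $\dot u=\dot v\in E_0\cap\ker J\cap v_0^\perp=\{0\}$. Thus, the differential is invertible.

*Removing the zeros.* Suppose that $F:\mathcal X\to\mathcal F$ is null-homotopic. By (F1), there is a continuous $F':\mathcal Y\to\mathcal F$ that agrees with $F$ on $\mathcal X$. First deform $\Phi_1$ to $\Phi_{\lambda_*}$. Then replace $F$ in $\Phi_{\lambda_*}$ by $(1-s)F+sF'$, as $s$ goes from $0$ to $1$. All these maps are equivariant.

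The second stage creates no zero on $\partial\mathcal M$. Indeed, at a boundary point with $\|\rho\|_\infty\le r^{-1/2}$, we have $F'=F$, so the first component remains a unit vector. At the other boundary points, the second component is nonzero by (A.3).

At $s=1$ the first component vanishes nowhere, because $F'\in\mathcal F$ and $\iota_{\lambda_*}(u)\in\mathcal U$. This contradicts (F2). ∎

Next, let $H$ be the space of symmetric $m\times m$ matrices, with the inner product

$$
\langle A,B\rangle_*=\frac1m\sum_lA_{ll}B_{ll}+\sum_{l\ne l'}A_{ll'}B_{ll'}.
$$

Note that $\|I\|_*=1$. The norm $\|\cdot\|_*$ is at most the Frobenius norm, and it is monotone in the absolute values of the entries. We write $f\circ f'=\frac12(ff'^{\sf T}+f'f^{\sf T})$.

The rows $f_i$ of $F$ satisfy $\sum_if_if_i^{\sf T}=I$ on $\mathcal X$. Some of these summands are too large for our purposes, so we modify their second factor.

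**Lemma A.4 (Decomposition of the identity).** *Let $0<\eta\le1$. There are continuous maps $f_i':\mathcal X\to\mathbb R^m$ such that the matrices $A_i=f_i\circ f_i'$ satisfy, on $\mathcal X$ and for an absolute constant $C_0$:*

1. $\big\|I-\sum_iA_i\big\|_*\le C_0\eta$;
2. $\|A_i\|_*\le q_i:=C_0\eta^{-1}\big(\sqrt m/N+\rho_i^2\big)$;
3. $\sum_{i,j}|\langle A_i,A_j\rangle_*|\le C_0\eta^{-2}$.

*Proof.* We write $l$ for the block that contains $i$. The rows of $F$ are
$$f_i=g_l+\rho_iv,\qquad g_l=n_l^{-1/2}\big(e_l+(\tau-1)v_lv\big).$$
Define

$$
\omega_i=\frac1{\max\{1,\eta\sqrt N|\rho_i|\}},\qquad \beta_i=2\omega_i\rho_i-\frac2{n_l}\sum_{j\in I_l}\omega_j\rho_j,\qquad f_i'=(2\omega_i-1)(g_l-\rho_iv)+\beta_iv.
$$

Then $|\beta_i|\le4/(\eta\sqrt N)$. The vector $f_i'$ is continuous and invariant under $(v,\rho)\mapsto(-v,-\rho)$. Expanding the product gives

$$
A_i=(2\omega_i-1)\big(g_lg_l^{\sf T}-\rho_i^2vv^{\sf T}\big)+\beta_i\big(g_l\circ v+\rho_ivv^{\sf T}\big). \tag{A.4}
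$$

Both $\rho$ and $\beta$ sum to zero on each block. Hence $\sum_i\beta_i\,g_l\circ v=0$ and $\sum_i\beta_i\rho_i=2\sum_i\omega_i\rho_i^2$, so that

$$
\sum_iA_i=\sum_i(2\omega_i-1)g_lg_l^{\sf T}+\|\rho\|_2^2\,vv^{\sf T},\qquad I=\sum_if_if_i^{\sf T}=\sum_ig_lg_l^{\sf T}+\|\rho\|_2^2\,vv^{\sf T}.
$$

Subtracting, we obtain

$$
I-\sum_iA_i=\sum_{l=1}^m\epsilon_l\,n_lg_lg_l^{\sf T},\qquad \epsilon_l=\frac2{n_l}\sum_{i\in I_l}(1-\omega_i)\in[0,2]. \tag{A.5}
$$

At most $\eta^2N$ indices have $\omega_i<1$. Thus, $\sum_l\epsilon_l\le4\eta^2m$ and $\|\epsilon\|_2^2\le8\eta^2m$.

To estimate the norms, let $o=m^{-1/2}(1,\dots,1)^{\sf T}$ and $P_l=(\sqrt m\,e_l+o)(\sqrt m\,e_l+o)^{\sf T}$. For every $\xi\in\mathbb R^m$,

$$
\Big\|\sum_l\xi_lP_l\Big\|_*=\Big\|m\operatorname{diag}(\xi)+2\sqrt m\,\xi\circ o+\Big(\sum_l\xi_l\Big)oo^{\sf T}\Big\|_*\le4\sqrt m\,\|\xi\|_2. \tag{A.6}
$$

In the rest of this proof, absolute values and inequalities of vectors and matrices are entrywise. Since $v\in\mathcal U$ and $|\tau-1|\le2$, we have
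$$|v|\le\sqrt3\,o,\qquad |g_l|\le6\,(mn_l)^{-1/2}(\sqrt m\,e_l+o).$$
Also, $mn_l\ge N/2$, $\ oo^{\sf T}\le P_l$, and $|\beta_i\rho_i|\le2\eta^{-1}(1/N+\rho_i^2)$. With (A.4), these bounds give

$$
n_l\,|g_lg_l^{\sf T}|\le\frac{36}mP_l,\qquad |A_i|\le\frac C\eta\Big(\frac{P_l}N+\rho_i^2\,oo^{\sf T}\Big). \tag{A.7}
$$

Claim 1 follows from (A.5), the first bound in (A.7), and (A.6) with $\xi=\epsilon$. Claim 2 follows from the second bound in (A.7) and (A.6) with $\xi=e_l$. Finally,

$$
\sum_{i,j}|\langle A_i,A_j\rangle_*|\le\Big\|\sum_i|A_i|\Big\|_*^2\le\frac C{\eta^2}\Big\|\sum_l\frac{n_l}NP_l+oo^{\sf T}\Big\|_*^2.
$$

Claim 3 follows from (A.6), because $n_l/N\le2/m$. ∎

We now define the learning problem. Let $x$ be uniform on the sphere of radius $\sqrt{\dim H}$ in $(H,\|\cdot\|_*)$. Its law is invariant under reflections, and
$$\mathbb E\langle A,x\rangle_*\langle B,x\rangle_*=\langle A,B\rangle_*,\qquad \mathbb E\langle A,x\rangle_*^6\le15\|A\|_*^6.$$
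For $w=(f,f')\in\mathbb R^{2m}$, and for $\delta\in(0,1]$ and $\eta\in(0,1/4]$ to be chosen, set

$$
\sigma(x,w)=\tanh\langle f\circ f',x\rangle_*,\qquad y=\delta\tanh\big(\eta\langle I,x\rangle_*\big). \tag{A.8}
$$

The function $\psi(t)=t-\tanh t$ is odd, and it satisfies $|\psi'(t)|\le t^2$ and $|\psi(t)|\le|t|^3/3$. In particular,

$$
\big\|\psi(\eta\langle I,x\rangle_*)\big\|_{L^2}\le2\eta^3. \tag{A.9}
$$

**Lemma A.5 (Large loss outside $\mathcal F$).** *Let $w_i=(f_i,f_i')$ be arbitrary weights such that the matrix with rows $f_i$ is not in $\mathcal F$. Then every predictor that is a bounded measurable function of $\sigma(x,w_1),\dots,\sigma(x,w_N)$ has square loss at least $(\delta\eta/4)^2$.*

*Proof.* Take $u\in\mathcal U$ orthogonal to all the $f_i$. Define $Z\in H$ by $Z_{ll}=mu_l^2$ and $Z_{ll'}=u_lu_{l'}$ for $l\ne l'$. Then $\langle Z,A\rangle_*=u^{\sf T}Au$ for all $A\in H$. Consequently,

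$$
\langle Z,f_i\circ f_i'\rangle_*=0,\qquad \langle Z,I\rangle_*=1,\qquad \|Z\|_*^2\le m\sum_lu_l^4+1\le4.
$$

The reflection of $x$ across $Z^\perp$ preserves the predictor $\hat y$ and negates $\langle Z,x\rangle_*$. Therefore $\mathbb E\{\hat y\,\langle Z,x\rangle_*\}=0$. By Cauchy–Schwarz and (A.9),

$$
2\,\|y-\hat y\|_{L^2}\ge\mathbb E\{y\,\langle Z,x\rangle_*\}\ge\delta(\eta-4\eta^3)\ge\delta\eta/2.\qquad∎
$$

**Lemma A.6 (Small loss on the family).** *With $f_i,f_i',q_i$ as in Lemma A.4, define a continuous family of networks on $\mathcal X$ by*

$$
a_i=\delta Nq_i,\qquad w_i=(f_i,\ \eta f_i'/q_i). \tag{A.10}
$$

*Every network in the family has loss at most $(C_1\delta\eta^2)^2$, for an absolute constant $C_1$.*

*Proof.* We first show that, if $\|A\|_*,\|B\|_*\le\eta$, then

$$
\big|\mathbb E\{\psi(\langle A,x\rangle_*)\,\psi(\langle B,x\rangle_*)\}\big|\le10\,\eta^4\,|\langle A,B\rangle_*|. \tag{A.11}
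$$

We may assume $A\ne0$. Write $B=B_\parallel+B_\perp$, with $B_\parallel$ parallel and $B_\perp$ orthogonal to $A$. By reflection across $A^\perp$, the expectation vanishes when $B$ is replaced by $B_\perp$. Moreover,

$$
\big|\psi(\langle B,x\rangle_*)-\psi(\langle B_\perp,x\rangle_*)\big|\le|\langle B_\parallel,x\rangle_*|\,\big(\langle B,x\rangle_*^2+\langle B_\perp,x\rangle_*^2\big).
$$

By Hölder's inequality and the sixth-moment bound, the left side of (A.11) is at most $10\eta^2\|A\|_*^3\|B_\parallel\|_*$. Since $\|A\|_*\|B_\parallel\|_*=|\langle A,B\rangle_*|$, this proves (A.11).

Now let $B_i=\eta A_i/q_i$, so that $\|B_i\|_*\le\eta$ by claim 2 of Lemma A.4. The error of the network (A.10) is given by

$$
\frac{y-\hat y_N}{\delta}=\eta\Big\langle I-\sum_iA_i,\,x\Big\rangle_*-\psi(\eta\langle I,x\rangle_*)+\sum_iq_i\,\psi(\langle B_i,x\rangle_*).
$$

The first term has $L^2$ norm at most $C_0\eta^2$ by claim 1. The second has norm at most $2\eta^3$ by (A.9). By (A.11) and claim 3, the squared norm of the third is at most
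$$10\eta^6\sum_{i,j}|\langle A_i,A_j\rangle_*|\le10C_0\eta^4.\qquad∎$$

*Proof of Theorem 1, part (B).* Fix the absolute constant $\eta=\min\{1/4,1/(8C_1)\}$. By Lemma A.6, the family (A.10) has loss at most $(\delta\eta/8)^2$.

Let $r=\lceil N^{2/3}\rceil$. Since $N\ge216$, we have $m=3r\le N$ and $D=6r\le12N^{2/3}$. On $\mathcal X$ we have $\rho_i^2\le1/r$, and so

$$
|a_i|\le C\delta\big(\sqrt m+N\rho_i^2\big)\le C\delta\big(\sqrt r+N/r\big)\le C\delta\sqrt r. \tag{A.12}
$$

Take $\delta=c_0/\sqrt r$, with $c_0$ a small absolute constant. Then the family lies in $\mathcal B_\infty(1)$.

Suppose that $\mathcal B_\infty(1)$ has a continuous rule with barrier $\varepsilon=(\delta\eta/8)^2$, which is at least $cN^{-2/3}$. Connect every member of the family to one fixed member. This deforms the family to a constant, through networks of loss at most $2(\delta\eta/8)^2<(\delta\eta/4)^2$. By Lemma A.5, the matrix formed by the first halves of the $w_i$ stays in $\mathcal F$. Initially this matrix equals $F$. Hence $F:\mathcal X\to\mathcal F$ is null-homotopic, contrary to Lemma A.3.

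The problem (A.8) satisfies (A1)–(A2), and it remains to arrange (A3). Choose $\Lambda_1$ larger than the modulus of every coordinate of $x$ and of the weights $w_i$ in the family. Compose $\sigma$ with the map $t\mapsto\Lambda_1\tanh(t/\Lambda_2)$ in each coordinate of $(x,w)$. Replace the inputs and the weights of the family by their preimages under this map. For $\Lambda_2$ large, the first and second derivatives of the new activation have norm at most $1$. Any deformation in the new parameters maps to a deformation in the old ones with the same losses, so the contradiction persists. ∎

**Remark A.7.** The gradient flow of $L_N$ exists for all times, depends continuously on the initial point, and does not increase the loss. Running it for time $T$ therefore deforms the family within $\{L_N\le(\delta\eta/8)^2\}$. The argument above then shows that the trained family is not continuously $cN^{-2/3}$-connected either, with $c$ independent of $T$.

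### A.3 Proof of Corollary 3.2

Let $\zeta_k=y_k-\hat y_N(x_k,\theta^k)$ and $Q_k=\frac1N\sum_i(a_i^k)^2$. The update (3.1) reads $a_i^{k+1}=a_i^k+2s_k\zeta_k\,\sigma(x_k,w_i^k)$. Since $|\sigma|\le1$, $|y_k|\le1$ and $s_k\le1/2$,

$$
Q_{k+1}-Q_k\le4s_k\zeta_k(y_k-\zeta_k)+4s_k^2\zeta_k^2\le s_k(4\zeta_ky_k-2\zeta_k^2)\le s_k(4-\zeta_k^2).
$$

Summing and using $Q_0\le1$ gives $\sum_ks_k\zeta_k^2\le5T$. By Cauchy–Schwarz,
$$|a_i^k|\le1+2\sum_js_j|\zeta_j|\le1+2\sqrt5\,T\le6T.$$
Thus $\mathcal S_T\subseteq\mathcal B_\infty(6T)$, and Theorem 1(A) applies. ∎

## B. Extension to Unbounded Weights: Statement and Proof

**Theorem 3 (Two-layer, moment bound).** *Let $1\le p<\infty$, and let $\kappa=\kappa(p)$ be given by (3.2).*

**(A)** *Assume (A1)–(A2), and let $R\ge1$. Then $\mathcal B_p(R)$ is continuously $CR^2N^{-\kappa}$-connected, by paths of at most 7 line segments.*

**(B)** *For every $N\ge216$, there are $\mathbb P$ and $\sigma$ satisfying (A1)–(A3) for which $\mathcal B_p(1)$ is not continuously $cN^{-\kappa}$-connected.*

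*Proof.* Put $\gamma=1-1/p$, so that $\kappa=\min\{\gamma,\,2\gamma/(1+2\gamma)\}\le2/3$.

*Part (A).* Use the rule of Section A.1, with $N^{-\kappa}$ in place of $N^{-2/3}$ in (A.1). Only the estimate for the first segment changes. By Hölder's inequality, Lemma A.2 applies with
$$\delta=(2\nu/N)^\gamma\le80\,(N\Delta)^{-\gamma}.$$
Since $\Delta^{1+2\gamma}\ge N^{-2\gamma}$, we have $\delta\le80\sqrt\Delta$. So the increase in loss is at most $CR^2N^{-\gamma}\Delta^{1/2-\gamma}$.

If $p\le2$, this is at most $CR^2N^{-\gamma}=CR^2N^{-\kappa}$, because $\Delta\le4$. If $p\ge2$, it is largest at $\Delta=N^{-\kappa}$, where it equals $CR^2N^{-\kappa}$.

*Part (B) for $p\ge2$.* Use the construction of Section A.2 with $r=\lceil N^\kappa\rceil$. On $\mathcal X$, we have $\sum_i\rho_i^2\le1$ and $\rho_i^2\le1/r$. Hence

$$
\Big(\frac1N\sum_i(N\rho_i^2)^p\Big)^{1/p}\le(N/r)^\gamma\le N^{\kappa/2}\le\sqrt r.
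$$

By the first inequality in (A.12), the family lies in $\mathcal B_p(1)$ for $\delta=c_0/\sqrt r$. The rest of the proof is unchanged, and $(\delta\eta/8)^2\ge cN^{-\kappa}$.

*Part (B) for $p\le2$.* Take $D=1$, $y=1$ and $\sigma(x,w)=\sin w$. For $\xi\in\mathbb R^N$ with $\|\xi\|_\infty=1$, set

$$
w_i=\frac\pi2\,\xi_i,\qquad a_i=N^{1/p}\operatorname{sign}(\xi_i)\,\frac{(|\xi_i|-\frac12)_+}{\sum_j(|\xi_j|-\frac12)_+}.
$$

This continuous family lies in $\mathcal B_p(1)$. Its output is a constant in $[N^{-\gamma}/2,\,N^{-\gamma}]$, so its loss is at most $1-N^{-\gamma}/2$.

The map $\xi\mapsto w$ is not null-homotopic in $\mathbb R^N\setminus\{0\}$. Hence, every deformation of the family to a constant passes through $w=0$, where the loss equals $1$. It follows that every continuous rule has barrier at least $N^{-\gamma}/2$. ∎

## C. Proof of Theorem 2

### C.1 Part (A)

In this section, $K$ denotes constants that depend only on $R$, $L$ and $K_0$. For $\theta\in\mathcal B(R)$, write $h_{ij}(z)=a_{ij}^{(\ell)}\odot\sigma^{(\ell)}(z,w_{ij}^{(\ell)})$, omitting the layer index. These maps and their derivatives $Dh_{ij}$ are bounded by $K$ and $K$-Lipschitz.

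Call $\mu=(\mu^{(1)},\dots,\mu^{(L)})$ *admissible* if each $\mu^{(\ell)}\in\mathbb R^N$ is nonnegative and has total mass at most $2$. Let $L(\theta,\mu)$ be the loss of the network obtained from (4.1) by replacing the factor $1/N$ of the $i$-th summand by $\mu_i^{(\ell)}$. Let $\ell^*$ be the infimum of $L(\theta,\mu)$ over $\theta\in\mathcal B(R)$ and admissible $\mu$.

**Lemma C.1 (Reweighting and sampling).** *Let $\theta\in\mathcal B(R)$.*

1. *Suppose that $\mu_\beta=\mu+\beta\dot\mu$ is admissible for $\beta$ in an interval, and that $\sum_i|\dot\mu_i^{(\ell)}|\le1$ for every $\ell$. Then $\beta\mapsto L(\theta,\mu_\beta)$ has a $K$-Lipschitz derivative on that interval.*
2. *For every admissible $\mu$ and every $n\ge1$, some network of width $n$ has loss at most $L(\theta,\mu)+K/n$.*

*Proof.* For claim 1, the derivatives in $\beta$ satisfy $\dot z_i^{(1)}=0$ and

$$
\dot z_j^{(\ell+1)}=\sum_i\dot\mu_i^{(\ell)}\,h_{ij}(z_i^{(\ell)})+\sum_i\mu_{\beta,i}^{(\ell)}\,Dh_{ij}(z_i^{(\ell)})\,\dot z_i^{(\ell)}.
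$$

By induction on $\ell$, each $\dot z_j^{(\ell)}$ is bounded by $K$ and $K$-Lipschitz in $\beta$, uniformly in $x$. Since $y$ and the output are bounded, the claim follows.

For claim 2, draw in each layer $n$ indices with probabilities proportional to $\mu^{(\ell)}$, all independently. Let $\tilde\mu^{(\ell)}$ be their empirical measure, scaled to the mass of $\mu^{(\ell)}$. If that mass is zero, take $\tilde\mu^{(\ell)}=0$. The network with weights $\tilde\mu$ can be written as a network of width $n$.

Fix $x$. Let $\tilde z_j^{(\ell)}$ be the activations under $\tilde\mu$, defined for all units $j$, and put $d_j^{(\ell)}=\tilde z_j^{(\ell)}-z_j^{(\ell)}$. Then $d_j^{(1)}=0$ and

$$
d_j^{(\ell+1)}=\sum_i\big(\tilde\mu_i^{(\ell)}-\mu_i^{(\ell)}\big)h_{ij}(\tilde z_i^{(\ell)})+\sum_i\mu_i^{(\ell)}\big(h_{ij}(\tilde z_i^{(\ell)})-h_{ij}(z_i^{(\ell)})\big).
$$

Conditionally on the samples in the lower layers, the first sum has mean zero and second moment at most $K/n$. In the second sum, each difference has norm at most $K\|d_i^{(\ell)}\|_2$. It also equals $Dh_{ij}(z_i^{(\ell)})\,d_i^{(\ell)}$ up to an error of at most $K\|d_i^{(\ell)}\|_2^2$. Taking expectations over the samples, induction gives

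$$
\mathbb E\|d_j^{(\ell)}\|_2^2\le K/n,\qquad \|\mathbb E\,d_j^{(\ell)}\|_2\le K/n.
$$

Expanding the square loss and averaging over $(x,y)$ yields $\mathbb E\,L(\theta,\tilde\mu)\le L(\theta,\mu)+K/n$. ∎

*Proof of Theorem 2, part (A).* The loss is at most $K$ on the convex set $\mathcal B(R)$. Hence, straight segments handle all $N$ below any given constant, and we may assume that $N$ is large.

By Lemma C.1, for each $n$ there is a network of width $n$ with loss at most $\ell^*+K/n$. As in Lemma A.1, place such a network with $n=2^j$ on the group $G_j$ of every hidden layer. Set to zero all weights $a$ that enter a group from outside it. This gives a parameter $\theta^*$ in which the reference networks run in parallel.

Interpolating their output weights as before, we obtain a continuous choice $b(\nu)$ of $a^{(L)}$, for $\nu\in[4,N]$. It is supported on groups contained in $[1,\nu]$, and its loss is at most $\ell^*+K_1/\nu$ for a constant $K_1$.

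Given $\theta,\theta'\in\mathcal B(R)$, let $\bar L$ be the larger of their losses, and set
$$\Delta=\max\{N^{-2/3},\bar L-\ell^*\},\qquad \nu=K_1/\Delta,\qquad \delta=2\nu/N.$$
Enlarge $K_1$ so that $\nu\ge4$ for all pairs. For large $N$, we also have $\nu\le N$. Define $\chi_i$ as in (A.1).

We say that a hidden neuron *owns* its incoming parameters: $\theta_j^{(0)}$ for neuron $j$ of layer $1$, and $(a_{ij}^{(\ell-1)},w_{ij}^{(\ell-1)})_{i\in[N]}$ for neuron $j$ of layer $\ell>1$. A neuron of layer $L$ also owns its parameter $w^{(L)}$. The corners of the path are as follows.

- We obtain $\theta_1$ from $\theta$ by multiplying each $a_{ij}^{(\ell)}$ by $1-\chi_i$.
- We obtain $\theta_2$ from $\theta_1$ by moving the parameters owned by each neuron $j$ a fraction $\chi_{j+1}$ of the way to their values in $\theta^*$.
- We obtain $\theta_3$ from $\theta_2$ by replacing $a^{(L)}$ by $b(\nu)$.

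Define the primed corners likewise, and use the same seven segments as in Section A.1. The corners are continuous in $(\theta,\theta')$.

*From $\theta$ to $\theta_1$.* For $\beta\in[-\delta,1]$, let $\mu_{\beta,i}^{(\ell)}=(1+\beta\chi_i/\delta)/N$ and $\varphi(\beta)=L(\theta,\mu_\beta)$. Since $\sum_i\chi_i\le2\nu=N\delta$, the hypotheses of claim 1 of Lemma C.1 hold. The losses on this segment are the values $\varphi(\beta)$ for $\beta\in[-\delta,0]$.

For $\beta\in(0,1]$, we have
$$\ell^*\le\varphi(\beta)\le\varphi(0)+\beta\varphi'(0)+K\beta^2.$$
Taking $\beta=\sqrt{\Delta/K_1}$ gives $-\varphi'(0)\le K\sqrt\Delta$. Hence, the loss on the segment is at most
$$\bar L+K(\delta\sqrt\Delta+\delta^2)\le\bar L+KN^{-2/3}.$$

*From $\theta_1$ to $\theta_2$.* Let $S=\{i:\chi_i=1\}$. Only parameters owned by neurons in $S$ move. The weights $a$ from $S$ to its complement, and from $S$ to the output, are zero and do not move. By induction on the layer, the activations outside $S$ are constant, and so is the output.

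*From $\theta_2$ to $\theta_3$.* Every neuron with index at most $\nu$ now owns the same parameters as in $\theta^*$. Thus, the groups that support $b(\nu)$ compute their reference networks, and
$$L_N(\theta_3)\le\ell^*+\Delta\le\bar L+N^{-2/3}.$$
Convexity in $a^{(L)}$ bounds the loss on the segment.

*From $\theta_3$ to $\theta_3'$.* The two points have the same output weights, and they agree on all parameters owned by those groups. The groups receive no input from other neurons, so the output is constant.

The last three segments are handled in the same way as the first three. ∎

### C.2 Part (B)

Take the distribution from the proof of Theorem 1(B), and let $\sigma^{(0)}$ be the activation constructed there. For $\ell\in[L]$, let $\sigma^{(\ell)}(z,w)=\phi(z)$, where $\phi:\mathbb R\to\mathbb R$ is a fixed smooth function with compact support that equals the identity on $[-1,1]$. Then (B1)–(B2) hold with an absolute constant $K_0$.

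To each member $(a_i,w_i)_{i\in[N]}$ of the two-layer family, assign the multilayer parameters
$$\theta_i^{(0)}=w_i,\qquad a_{ij}^{(1)}=a_i,\qquad a_{ij}^{(\ell)}=1\ \text{ for }\ell\ge2,\qquad w_{ij}^{(\ell)}=0.$$
This is a continuous family in $\mathcal B(1)$. All its activations lie in $[-1,1]$, so each member has the same output as the corresponding two-layer network. Its loss is therefore at most $(\delta\eta/8)^2$.

For arbitrary parameters, the output of (4.1) is a bounded function of the first-layer activations, so Lemma A.5 applies to it. As in Section A.2, a continuous rule with barrier $(\delta\eta/8)^2\ge cN^{-2/3}$ would make $F:\mathcal X\to\mathcal F$ null-homotopic. This contradicts Lemma A.3. ∎
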